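\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}{Assumption}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}

\title{\bf Stability and optimality of multi-scale transportation networks\\ at every update rate via local damping tolls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the single origin--destination model of Maggistro and Como, which couples traffic flows with path preferences. With flow-dependent tolls, the flow is known to approach a neighbourhood of the perturbed Wardrop equilibrium that shrinks as the drivers' update rate tends to zero. We add to the tolls a damping term, computed at each junction from local measurements, and prove exact global convergence for every update rate and every continuous convex perturbation, exact best response included. We assume finite capacities, increasing costs that are Lipschitz in the densities, positive feasible initial preferences, and responses confined to a compact convex set of capacity-feasible preferences. One self-tuning law, which may pay rebates, works on all networks, with or without cycles. On acyclic networks a memoryless law with large enough gains suffices. It can be made nonnegative, and it gives exponential convergence if the slopes of the costs are bounded away from zero. Finally, suitably capped marginal cost tolls, damped and scaled by an unbounded factor, lead to the exact social optimum under a fixed unknown perturbation, provided the optimum is among the flows that the drivers can choose.
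\end{abstract}

\section{INTRODUCTION}

Road pricing lets a network operator act on congestion while leaving drivers free to choose their routes. Its static theory is classical: selfish routing produces a Wardrop equilibrium \cite{Wardrop}, and marginal cost tolls make that equilibrium socially optimal \cite{Beckmann}. The same tolls work when route choices evolve in time, if traffic adjusts to them instantly \cite{Sandholm}. Navigation devices, however, let route choices change as quickly as the traffic itself, and the interaction of the two can cause oscillations \cite{Bianchin}.

A model coupling the two dynamics was proposed in \cite{ComoSavla}. Maggistro and Como \cite{MC} extended it to networks with cycles and to decentralized non-decreasing flow-dependent tolls. Their main theorem, developed in the journal version \cite{CM}, states that the flow $f(t)$ satisfies
\begin{equation}\label{old}
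\limsup_{t\to\infty}\|f(t)-f^{(h)}\|\le\delta(\eta),\qquad \lim_{\eta\to0}\delta(\eta)=0 .
\end{equation}
Here $\eta$ is the rate at which drivers update their preferences, and $f^{(h)}$ is an equilibrium that tends to the Wardrop one as the perturbation $h$ of their best response vanishes. Optimality is thus guaranteed in a double limit, and the operator controls neither $\eta$ nor $h$.

In this paper we show how the operator can dispense with both limits. We keep the model of traffic and drivers, and add to the tolls a local damping term that vanishes in steady state. Under the regularity and feasibility assumptions of Section~\ref{sec:model}, our main result (Theorem~\ref{th:general}) replaces $\delta(\eta)$ in \eqref{old} by zero, for every $\eta>0$ and every continuous convex $h$, including $h=0$. The damping law is the same on every network, and each junction needs only its own turning ratios. On acyclic networks we obtain convergence with a static feedback of the current local flows, whose gains depend on the network and on a capacity margin (Theorem~\ref{th:acyclic}). Scaling the tolls up over time also removes the bias due to $h$ (Corollary~\ref{cor:opt}). Some change to the tolls is needed, since marginal cost tolls alone can leave the equilibrium unstable (Section~\ref{sec:example}).

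Other works avoid time-scale separation by different means. Bianchin and Pasqualetti \cite{Bianchin} study replicator dynamics at the junctions and stabilize them by regulating the drivers' reaction rates. Garjani et al.\ \cite{Garjani} treat logit dynamics on parallel paths, under a bound on the slopes of the announced costs that tends to zero with the noise. Damping by derivative or anticipatory action is a known idea in game dynamics \cite{ShammaArslan,FoxShamma}. The closest work of this kind is by Jeng and Martins \cite{JengMartins}, who compare the population state with a smoothed copy of it and use a potential plus a divergence as a Lyapunov function. Our energy function has a similar form, and it also builds on the perturbed potential of \cite{HofbauerSandholm}. In \cite{JengMartins} the toll has access to the population state and there are no link dynamics. Here a junction does not see the flow that the current preferences assign to it, and the physical flows follow the preferences through a nonlinear network with saturation. The main work is to control this mismatch when the preferences vary arbitrarily fast (Lemmas~\ref{lem:iss} and~\ref{lem:link}).

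We borrow three further ideas. Self-tuning gains come from high-gain adaptive control \cite{Ilchmann}. Lemma~\ref{lem:iss} combines the $\ell_1$ approach of \cite{ComoSavla,CM} with a propagation argument of the kind used for consensus under switching \cite{Moreau}. Large multiples of the marginal cost were used in \cite{BrownMarden} to overcome unknown user characteristics in static games.

Section~\ref{sec:model} presents the model and Section~\ref{sec:main} the results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:perf} gives a convergence rate and a comparison with undamped tolls. Section~\ref{sec:concl} lists open questions.

\subsection{Notation}
We write $a\cdot b$ for the inner product, $\|\cdot\|$ for the $1$-norm, $\|\cdot\|_2$ for the Euclidean norm, and $s_+=\max\{s,0\}$. Inequalities and absolute values of vectors are entrywise. The letters $K$ and $\gamma$ denote positive constants that do not depend on time and may change from line to line.

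\section{MODEL DESCRIPTION}\label{sec:model}

\subsection{Network characteristics}
Let $\mathcal G=(\mathcal V,\E)$ be a finite directed multi-graph with origin $o$ and destination $d\neq o$. Link $e$ has tail $\theta_e$ and head $\kappa_e$. The sets of links leaving and entering node $v$ are $\E_v^+$ and $\E_v^-$. Nodes other than $d$ are called \emph{junctions}. Let $\mathcal P$ be the set of $o$--$d$ paths without repeated nodes, and $A$ the link-path incidence matrix. Every link and node lies on such a path. Cycles are allowed.

Link $e$ has density $x_e\ge0$, outflow $f_e=\mu_e(x_e)$, and delay $T_e(f_e)=\mu_e^{-1}(f_e)/f_e$, with $T_e(0)=1/\mu_e'(0)$. It carries a flow-dependent toll $w_e(f_e)\ge0$, and we set $c_e=T_e+w_e$.

\begin{Assumption}\label{A1}
Each $\mu_e:\R_+\to\R_+$ is continuously differentiable, strictly increasing and concave, with $\mu_e(0)=0$ and capacity $C_e=\sup\mu_e<\infty$. Each $c_e$ is strictly increasing, and $c_e\circ\mu_e$ is $L$-Lipschitz on $\R_+$.
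\end{Assumption}

In particular $\mu_e'>0$. Put $M=\max_e\mu_e'(0)$, $\Lambda=1+\sum_eC_e$ and $\mathcal F=\prod_e[0,C_e)$.

\begin{Remark}\label{rem:lip}
Suppose that $\mu_e$ is also twice continuously differentiable and strictly concave, as in \cite{CM}. Then $T_e(\mu_e(x))=x/\mu_e(x)$ is strictly increasing and continuously differentiable on $\R_+$. Its derivative is at most $1/\mu_e(x)$, so it is Lipschitz. Assumption~\ref{A1} therefore holds for all non-decreasing Lipschitz tolls, the class considered in \cite[Theorem 1]{CM}. It also holds for the capped marginal cost tolls
\begin{equation}\label{marg}
w_e(f_e)=\min\{f_eT_e'(f_e),\bar w\}.
\end{equation}
Indeed, in that case $c_e(\mu_e(x))=\min\{1/\mu_e'(x),\,x/\mu_e(x)+\bar w\}$. Both entries are strictly increasing and locally Lipschitz. The second is the smaller one for large $x$, because $x\mu_e'(x)\le2(\mu_e(x)-\mu_e(x/2))\to0$.
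\end{Remark}

\subsection{Path choice and traffic dynamics}
A unit flow enters at $o$, so the flow through $v$ is $n_v=n_v(f)=\mathbf 1_{\{v=o\}}+\sum_{j\in\E_v^-}f_j$. The aggregate path preference $z$ is a probability vector on $\mathcal P$, and $Z$ is the set of preferences with $Az\in\mathcal F$. For $z$ with positive entries, the intended link flows, the intended junction flows and the turning ratios are
\[
y=Az,\qquad \nu_v=n_v(y)=\sum_{e\in\E_v^+}y_e\in(0,1],\qquad G_e=y_e/\nu_{\theta_e}.
\]
The inflow of link $e$ is $u_e=G_en_{\theta_e}$.

\begin{Assumption}\label{A2}
The perturbation $h$ is a continuous convex function on a nonempty compact convex set $Z_h\subseteq Z$.
\end{Assumption}

The admissible perturbations of \cite{MC} have the same kind of domain, but must be strictly convex, smooth in the interior and steep at the boundary. We also allow $h=0$. The logit response corresponds to $h(z)=\beta^{-1}\sum_pz_p\log z_p$ on the whole simplex, and is covered when all $C_e>1$.

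Drivers perceive the link costs $\pi=c(f)+\tau$, where $\tau$ is a \emph{damping toll} to be designed. The coupled dynamics are
\begin{equation}\label{sys}
\dot x=u-f,\qquad \dot z=\eta(\alpha-z),\qquad \alpha(t)\in\operatorname*{arg\,min}_{a\in Z_h}\{\pi(t)\cdot Aa+h(a)\}.
\end{equation}
For $\tau=0$ these are the equations of \cite{MC}.

A \emph{solution} is a locally absolutely continuous trajectory that satisfies the equations almost everywhere and starts from any $x(0)\ge0$ and any $z(0)\in Z$ with positive entries. Since $z(t)\ge e^{-\eta t}z(0)$, the turning ratios remain well defined and positive. By induction along paths, $n_v(t)>0$ for $t>0$, so a junction can measure $G_e=u_e/n_{\theta_e}$.

For the tolls below, the right-hand side is bounded and upper semicontinuous with nonempty compact convex values. Such inclusions have local solutions \cite[Ch.~2]{AubinCellina}, and boundedness and the lower bound on $z$ extend them to all $t\ge0$. They are unique if the response is a locally Lipschitz function of $\pi$, as for the logit. Our results hold for every solution.

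\section{MAIN RESULTS}\label{sec:main}

Let $\Phi(y)=\sum_e\int_0^{y_e}c_e(s)\,ds$, a strictly convex function on $\mathcal F$.

\begin{Definition}[Equilibria]
The \emph{social optimum} $f^*$ is the unit $o$--$d$ flow minimizing $\sum_ef_eT_e(f_e)$. A \emph{Wardrop equilibrium} is a flow $f^{(w)}=Az$, with $z\in Z$ supported on shortest paths for the link costs $c(Az)$. The \emph{perturbed equilibrium} is $f^{(h)}=Az$, where $z$ is any minimizer of $\Phi(Az)+h(z)$ on $Z_h$.
\end{Definition}

By strict convexity of $\Phi$, the flow $f^{(h)}$ does not depend on the minimizer chosen. The optimality condition says that $z$ is a perturbed best response to $c(Az)$, so $f^{(h)}$ is the equilibrium in \eqref{old}.

In the first design, junction $v$ keeps a running average $(g_e)_{e\in\E_v^+}$ of its turning ratios and a gain $k_v$. They start from any probability vector and any $k_v(0)\ge0$. For $e\in\E_v^+$, set
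\begin{equation}\label{law1}
\begin{gathered}
\dot g_e=G_e-g_e,\qquad \dot k_v=q_v:=\frac12\sum_{j\in\E_v^+}(G_j-g_j)^2,\\
\tau_e=k_v\Big(G_e-g_e-\frac12\sum_{j\in\E_v^+}(G_j^2-g_j^2)\Big).
\end{gathered}
\end{equation}
This law involves neither $\eta$, nor $h$, nor any data about the links.

\begin{Theorem}\label{th:general}
Let Assumptions~\ref{A1} and~\ref{A2} hold. For every $\eta>0$, every solution of \eqref{sys}, \eqref{law1} satisfies
\[
\lim_{t\to\infty}f(t)=\lim_{t\to\infty}Az(t)=f^{(h)} .
\]
At every junction with $n_v(f^{(h)})>0$, the gain $k_v$ has a finite limit and $\tau_e\to0$ for all $e\in\E_v^+$.
\end{Theorem}

For the admissible perturbations of \cite{MC} the equilibrium preference is interior, so the last statement covers all junctions.

The second design has no internal state. Given constant gains $k_v$, set for $e\in\E_v^+$
\begin{equation}\label{law2}
\tau_e=k_v\Big(\frac{2n_v(u_e-f_e)}{n_v+f_e}-\sum_{j\in\E_v^+}\frac{u_j^2-f_j^2}{n_v+f_j}\Big),
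\end{equation}
with $0/0=0$. This is a Lipschitz function of $(G,f)$. Since $u_j\le n_v$,
\begin{equation}\label{taubound}
|\tau_e|\le3k_v\sum_{j\in\E_v^+}|\dot x_j|\le3\Lambda k_v .
\end{equation}

\begin{Theorem}\label{th:acyclic}
Let $\mathcal G$ be acyclic, let Assumption~\ref{A1} hold, and let $\sigma>0$. There is $\Gamma\ge2$, depending only on $\mathcal G$, $\mu$, $L$ and $\sigma$, with the following property. Choose gains such that
\begin{equation}\label{gains}
k_d=0,\qquad k_{\theta_e}\ge\Gamma(1+k_{\kappa_e})\quad\text{for all }e\in\E .
\end{equation}
Then, for every $\eta>0$ and every $h$ satisfying Assumption~\ref{A2} with $(Az)_e\le C_e-3\sigma$ on $Z_h$ for all $e$, every solution of \eqref{sys}, \eqref{law2} satisfies $f(t)\to f^{(h)}$, $Az(t)\to f^{(h)}$ and $\tau(t)\to0$.
\end{Theorem}

Gains satisfying \eqref{gains} are found by working backwards from $d$. If all $C_e>1$, one choice of gains serves all $\eta$ and all $h$.

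\begin{Remark}
Damping tolls can be negative. In Theorem~\ref{th:acyclic} this is avoided by adding the constant $6\Lambda(k_{\theta_e}-k_{\kappa_e})\ge3\Lambda k_{\theta_e}$ to the toll on each link $e$. All tolls are then nonnegative by \eqref{taubound}. The cost of every path rises by the same amount $6\Lambda k_o$, so the solutions do not change.
\end{Remark}

The effect of a fixed and unknown perturbation can be removed as well.

\begin{Corollary}\label{cor:opt}
In the setting of either theorem, let $\lambda:\R_+\to[1,\infty)$ be continuously differentiable, non-decreasing and unbounded. Charge the total toll $(\lambda-1)T_e+\lambda(w_e+\tau_e)$ on link $e$, so that $\lambda\pi$ replaces $\pi$ in \eqref{sys}. Then $f(t)$ converges to the minimizer of $\Phi$ on $AZ_h$. In particular:
\begin{itemize}
\item[(i)] if $AZ_h$ contains a Wardrop equilibrium $f^{(w)}$, then $f(t)\to f^{(w)}$;
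\item[(ii)] if $\mu$ is as in Remark~\ref{rem:lip}, $w$ is given by \eqref{marg} with $\bar w\ge\max_ef_e^*T_e'(f_e^*)$, and $f^*\in AZ_h$, then $f(t)\to f^*$.
\end{itemize}
\end{Corollary}

The factor $\lambda$ may grow arbitrarily slowly, and it is not needed when $h=0$. Unbounded tolls cannot be avoided in general. If the perceived costs stay bounded, logit drivers keep every link flow bounded away from zero in the long run, whereas $f^*$ may leave a link unused.

\begin{Remark}\label{rem:cap}
If $\mathcal G$ is acyclic and all $C_e>1$, as in the example of \cite{MC}, it is enough for $c_e\circ\mu_e$ to be locally Lipschitz, so marginal cost tolls need no cap. Indeed, the total density on $e$ and on all links upstream of it has derivative at most $1-\mu_e(x_e)$. By induction in topological order, all densities eventually stay below a bound $X$ that depends only on $\mathcal G$ and $\mu$. We may take $\mu_e(X)>1$ for all $e$. Continuing $c_e\circ\mu_e$ with slope one beyond $X$ then restores Assumption~\ref{A1}, and changes neither the tail of the solution nor the equilibria.
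\end{Remark}

\section{PROOFS}\label{sec:proofs}

To treat the three results together, let $\alpha(t)$ minimize $\pi\cdot Aa+\varepsilon(t)h(a)$ on $Z_h$. Here $\varepsilon\equiv1$ for the theorems and $\varepsilon=1/\lambda$ for the corollary. Put $\varepsilon_\infty=\lim_{t\to\infty}\varepsilon(t)$ and $J(z)=\Phi(Az)+\varepsilon_\infty h(z)$. Let $\hat z$ minimize $J$ on $Z_h$, and write $\hat y=A\hat z$ and $\hat J=J(\hat z)$. We fix a solution and prove that $f$ and $y$ converge to $\hat y$.

\subsection{An energy balance}
Let $r=f-y$, so that $\|r\|\le\Lambda$. Since $y_e=G_e\nu_{\theta_e}$,
\begin{equation}\label{xr}
\dot x_e=G_e\sum_{j\in\E^-_{\theta_e}}r_j-r_e,\qquad \|\dot x\|\le2\|r\| .
\end{equation}
Thus $x$, $f$, $y$ and $r$ are Lipschitz in time. In \eqref{law1}, $g$ remains a probability vector at each junction, so $q_v\le1$. For both designs it follows that $\|\pi(t)\|\le K(1+t)$.

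Both damping tolls are gradients. Let
\[
P=\sum_{v\ne d}k_v\nu_vq_v\ge0 .
\]
For the first design $q_v$ is as in \eqref{law1}. For the second,
\[
q_v=\sum_{e\in\E_v^+}\chi_e,\qquad \chi_e=\frac{(G_en_v-f_e)^2}{n_v+f_e}.
\]
Regard $\nu_v=\sum_{j\in\E_v^+}y_j$ and $G$ as functions of $y$, with $x$, $g$ and $k$ fixed. For $e\in\E_v^+$,
\[
\frac{\partial(\nu_vq_v)}{\partial y_e}=q_v+\frac{\partial q_v}{\partial G_e}-\sum_{j\in\E_v^+}G_j\frac{\partial q_v}{\partial G_j}.
\]
Substitution gives $\tau=\nabla_yP$ in both cases. As $P$ is homogeneous of degree one in $y$, we have $\tau\cdot y=P$. A superscript $\circ$ will denote the time derivative with $y$ held fixed, so that $\dot P=\tau\cdot\dot y+P^\circ$.

The preference $z(t)$ may lie outside $Z_h$, and $h$ need not be smooth. We therefore introduce
\[
\dot\zeta=\eta(\alpha-\zeta),\quad\zeta(0)\in Z_h,\qquad \dot H=\eta(h(\alpha)-H),\quad H(0)=h(\zeta(0)).
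\]
Then $\zeta(t)\in Z_h$, $\|z-\zeta\|\le2e^{-\eta t}$, $H$ is bounded, and $H\ge h(\zeta)$ by Jensen's inequality. The optimality of $\alpha$ gives
\[
S:=\pi\cdot A(\zeta-\alpha)+\varepsilon(H-h(\alpha))\ge0 .
\]
Define
\[
B=\Phi(f)+c(f)\cdot(y-f),\qquad V=B+P+\varepsilon H .
\]
Writing $\dot c$ for the time derivative of $c(f(t))$, we have $\dot B=c(f)\cdot\dot y-r\cdot\dot c$. Hence, almost everywhere,
\begin{equation}\label{balance}
\dot V=-\eta S+P^\circ-r\cdot\dot c+\iota,\qquad \iota:=\dot\varepsilon H+\eta\,\pi\cdot A(\zeta-z).
\end{equation}
The function $\iota$ is integrable on $\R_+$. By Assumption~\ref{A1}, \eqref{xr} and $B\ge-c(f)\cdot f$,
\begin{equation}\label{bounds}
|r\cdot\dot c|\le L\sum_e|r_e||\dot x_e|\le2L\|r\|^2,\qquad V\ge-K-L\Lambda\|x\| .
\end{equation}

Let $\mathcal D(a,f)=\Phi(a)-\Phi(f)-c(f)\cdot(a-f)\ge0$. Replacing $\alpha$ by $\hat z$ in the definition of $S$ cannot increase it. Also, $c(f)\cdot(y-\hat y)=B-\Phi(\hat y)+\mathcal D(\hat y,f)$. Therefore
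\begin{equation}\label{gap}
S\ge V-\hat J+\mathcal D(\hat y,f)-\tau\cdot\hat y+\big[\pi\cdot A(\zeta-z)-(\varepsilon-\varepsilon_\infty)h(\hat z)\big],
\end{equation}
and the term in brackets tends to zero.

\begin{Lemma}\label{lem:conv}
Suppose that $x$ is bounded, that $S$ and $\|r\|^2$ are integrable, that $V$ has a finite limit, and that $\limsup_{t\to\infty}t^{-1}\int_0^t\tau\cdot\hat y\le0$. Then $V\to\hat J$, and $f$ and $y$ converge to $\hat y$.
\end{Lemma}

\begin{proof}
Averaging \eqref{gap} over $[0,t]$ and letting $t\to\infty$ gives $\lim V\le\hat J$. The function $r$ is Lipschitz and square integrable, so $r\to0$. Since $f$, $y$ and $A\zeta$ stay in a compact subset of $\mathcal F$, we get $B-\Phi(A\zeta)\to0$. From $V\ge B+\varepsilon h(\zeta)$ we deduce $\hat J\le\limsup J(\zeta)\le\lim V\le\hat J$. Thus every limit point of $\zeta$ minimizes $J$. Hence $A\zeta\to\hat y$, and so do $y$ and $f$.
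\end{proof}

\subsection{General networks}
In this subsection $\tau$ is given by \eqref{law1}. Put $N=|\mathcal V|$ and $D=\sum_{v\ne d}\nu_vq_v\le N$. We show that $D$ controls the mismatch $r$, however fast $z$ varies. The first step is that cycles cannot trap the traffic.

\begin{Lemma}\label{lem:cut}
For every positive preference $z$ and every nonempty set $\mathcal U$ of junctions, some link $e$ with $\theta_e\in\mathcal U$ and $\kappa_e\notin\mathcal U$ has $G_e\ge1/|\E|$.
\end{Lemma}

\begin{proof}
Let $v$ maximize $\nu_v$ on $\mathcal U$. The paths through $v$ have total weight $\nu_v$, and each of them leaves $\mathcal U$. So some link leaving $\mathcal U$ has $y_e\ge\nu_v/|\E|\ge\nu_{\theta_e}/|\E|$.
\end{proof}

For integers $i\ge0$, let $I_i=[iN,(i+1)N]$ and $D_i=\int_{I_i}D\le N^2$. Let $\bar y^i$ be the mean of $y$ over $I_i$.

\begin{Lemma}\label{lem:osc}
There is $K$ such that, for all $i$,
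\[
\int_{I_i}\|y-\bar y^i\|^2\le KD_i,\qquad\|\bar y^{i+1}-\bar y^i\|^2\le K(D_i+D_{i+1}).
\]
\end{Lemma}

\begin{proof}
Put $\psi(y,g)=\sum_e\nu_{\theta_e}|G_e-g_e|=\sum_e|y_e-g_e\nu_{\theta_e}|$. We first show that the flows $y,\tilde y$ of any two positive preferences satisfy
\begin{equation}\label{static}
\|y-\tilde y\|\le K\big(\psi(y,g)+\psi(\tilde y,g)\big).
\end{equation}
Let $a_v=(\nu_v-\tilde\nu_v)_+\le\nu_v$ and $b_e=2|y_e-g_e\nu_{\theta_e}|+|\tilde y_e-g_e\tilde\nu_{\theta_e}|$. Since $g_ea_{\theta_e}\le G_ea_{\theta_e}+|y_e-g_e\nu_{\theta_e}|$, we have
\[
(y_e-\tilde y_e)_+\le G_ea_{\theta_e}+b_e .
\]
Summing over the links entering each junction gives $a\le Qa+\tilde b$, with $\|\tilde b\|\le\|b\|$. Here $Q$ is indexed by the junctions, and $Q_{vv'}$ is the sum of $G_e$ over the links from $v'$ to $v$.

By Lemma~\ref{lem:cut}, $d$ can be reached from every junction along links with $G_e\ge1/|\E|$: otherwise the set of junctions from which it cannot would contradict the lemma. So the column sums of $Q^N$ are at most $1-|\E|^{-N}$. Iterating $a\le Qa+\tilde b$ yields $\|a\|\le N|\E|^N\|b\|$. Thus $\|(y-\tilde y)_+\|\le K\|b\|$. Exchanging $y$ and $\tilde y$ proves \eqref{static}.

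Now write $\psi(t)=\psi(y(t),g(t))$, so that $\psi^2\le2|\E|D$. Let $s\le t$ lie in an interval $I$ of length at most $2N$. Since $\dot g=G-g$ and $\sum_{e\in\E_v^+}|G_e-g_e|\le2$,
\[
\psi(y(s),g(t))\le\psi(s)+\int_s^t\big(\psi(t')+2\|y(t')-y(s)\|\big)\,dt' .
\]
Apply \eqref{static} to $y(t)$, $y(s)$ and $g(t)$, and then Gronwall's inequality in $t$. This gives
\[
\|y(t)-y(s)\|\le K\Big(\psi(t)+\psi(s)+\int_I\psi\Big).
\]
Hence $\int_I\int_I\|y(t)-y(s)\|^2\,ds\,dt\le K\int_ID$. Both claims follow from Jensen's inequality, with $I=I_i$ and $I=I_i\cup I_{i+1}$.
\end{proof}

\begin{Lemma}\label{lem:iss}
There is $K$ such that, for every positive integer multiple $t$ of $N$,
\[
\|x(t)\|+\int_0^t\|r\|^2\le K\Big(1+\int_0^tD\Big).
\]
\end{Lemma}

\begin{proof}
All the $\bar y^i$ lie in the compact set $A\operatorname{conv}(Z_h\cup\{z(0)\})\subset\mathcal F$, on which $\mu^{-1}$ is bounded and Lipschitz. Put
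\[
\bar x^i=\mu^{-1}(\bar y^i),\qquad E_i=\|x(iN)-\bar x^i\|,\qquad a_i=\min\{1,E_i\}.
\]
The constants below do not depend on $i$.

\emph{Step 1: comparison with a positive linear system.} On $I_i$ let $\xi=x-\bar x^i$. Then $f_e-\bar y^i_e=m_e\xi_e$, where $m_e(t)=\int_0^1\mu_e'(\bar x^i_e+s\xi_e(t))\,ds$ satisfies $\gamma/(1+|\xi_e|)\le m_e\le M$. By \eqref{xr},
\[
\dot\xi_e=G_e\sum_{j\in\E^-_{\theta_e}}m_j\xi_j-m_e\xi_e+b_e,\qquad\|b\|\le2\|y-\bar y^i\| .
\]
Lemma~\ref{lem:osc} gives $\int_{I_i}\|b\|\le K\sqrt{D_i}$. Treat $G$ and $m$ as given functions of time, and let $\omega$ solve the same equation with $b=0$ and $\omega(iN)=|\xi(iN)|$. The transition matrices of this linear system are nonnegative, with column sums at most one. By variation of constants,
\begin{equation}\label{compare}
\|(|\xi|-\omega)_+\|\le K\sqrt{D_i}\quad\text{on }I_i .
\end{equation}
In particular $|\xi_e|\le\omega_e+K$. Therefore
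\begin{equation}\label{omega}
m_e\omega_e\ge\gamma\min\{1,\omega_e\},\qquad\dot\omega_e\ge-M\omega_e,\qquad\frac{d}{dt}\|\omega\|=-\sum_{j\in\E_d^-}m_j\omega_j .
\end{equation}

\emph{Step 2: part of $\omega$ reaches the destination.} We construct sets $\mathcal U_l$ of $l+1$ nodes and constants $\gamma_l>0$ such that
\begin{equation}\label{fed}
\sum_{j\in\E_v^-}m_j\omega_j\ge\gamma_la_i\quad\text{on }[iN+l,(i+1)N],\quad\text{for all }v\in\mathcal U_l .
\end{equation}
Some link $j$ has $\omega_j(iN)\ge a_i/|\E|$. By \eqref{omega}, we can take $\mathcal U_0=\{\kappa_j\}$.

Suppose that $\mathcal U_l$ is given and $d\notin\mathcal U_l$. By Lemma~\ref{lem:cut}, the ratios of the links leaving $\mathcal U_l$ sum to at least $1/|\E|$ at all times. So one of these links, $e$, has $\int_{iN+l}^{iN+l+1}G_e\ge|\E|^{-2}$. On that interval $\dot\omega_e\ge G_e\gamma_la_i-M\omega_e$, whence $\omega_e(iN+l+1)\ge e^{-M}|\E|^{-2}\gamma_la_i$. By \eqref{omega}, we can take $\mathcal U_{l+1}=\mathcal U_l\cup\{\kappa_e\}$.

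It follows that $d\in\mathcal U_l$ for some $l\le N-1$. Then \eqref{omega} and \eqref{fed} give $\|\omega((i+1)N)\|\le E_i-\gamma a_i$ for some $\gamma\in(0,1]$. Together with \eqref{compare} and Lemma~\ref{lem:osc}, this yields
\[
E_{i+1}\le E_i-\gamma a_i+s_i,\qquad s_i=K\big(\sqrt{D_i}+\sqrt{D_{i+1}}\big).
\]

\emph{Step 3: summation.} The function $\Psi(E)=\int_0^E\min\{1,s\}\,ds$ is increasing, has a $1$-Lipschitz derivative, and satisfies $\Psi(E)\ge E-\frac12$. Thus
\[
\Psi(E_{i+1})-\Psi(E_i)\le a_i(s_i-\gamma a_i)+\tfrac12(s_i-\gamma a_i)^2\le-\tfrac\gamma4a_i^2+\big(\tfrac1\gamma+\tfrac12\big)s_i^2 .
\]
For $t=(l+1)N$, summing over $i<l$ and using $a_l\le1$ gives
\[
E_l+\sum_{i\le l}a_i^2\le K\Big(1+\sum_{i\le l}D_i\Big).
\]
Since $\dot x$ is bounded, $\|x(t)\|\le E_l+K$. On $I_i$, \eqref{compare} gives $\|f-\bar y^i\|\le\min\{\Lambda,M\|\xi\|\}\le K(a_i+\sqrt{D_i})$. By Lemma~\ref{lem:osc}, $\int_{I_i}\|r\|^2\le K(a_i^2+D_i)$, and the claim follows.
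\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
From \eqref{law1}, $P^\circ=\sum_v\nu_vq_v(q_v-2k_v)$. Integrate \eqref{balance}, and use $q_v\le1$, \eqref{bounds} and Lemma~\ref{lem:iss}. We find $K_0$ and $K$ such that, for all positive integer multiples $t$ of $N$,
\[
\eta\int_0^tS+\sum_{v\ne d}\int_0^t(2k_v+1-K_0)\,\nu_vq_v\le K .
\]
Now $2k_v+1-K_0\ge1+k_v-K_0\mathbf 1_{\{k_v\le K_0\}}$. Since $\nu_vq_v\le\dot k_v$, we also have $\int_0^\infty\mathbf 1_{\{k_v\le K_0\}}\nu_vq_v\le K_0$. Hence
\begin{equation}\label{finite}
\int_0^\infty S+\sum_{v\ne d}\int_0^\infty(1+k_v)\,\nu_vq_v<\infty .
\end{equation}
By Lemma~\ref{lem:iss} and the bound on $\dot x$, the densities are bounded and $\|r\|^2$ is integrable. Every term on the right of \eqref{balance} is then integrable, so $V$ has a finite limit.

It remains to check the last hypothesis of Lemma~\ref{lem:conv}. Only the junctions with $\hat\nu_v:=n_v(\hat y)>0$ contribute to $\tau\cdot\hat y$. For such a junction put $\hat G_e=\hat y_e/\hat\nu_v$ and $\ell_v=\frac12\sum_{e\in\E_v^+}(\hat G_e-g_e)^2\in[0,1]$. Then
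\[
\sum_{e\in\E_v^+}\hat G_e\tau_e=k_v\Big(\sum_{e\in\E_v^+}(\hat G_e-g_e)(G_e-g_e)-q_v\Big)=-k_v(\dot\ell_v+q_v)=-\frac{d}{dt}(k_v\ell_v)+\dot k_v(\ell_v-k_v).
\]
The integral of this over $[0,t]$ is at most $k_v(0)+\int_0^\infty\dot k_v(1-k_v)_+\le k_v(0)+\frac12$. So $\int_0^t\tau\cdot\hat y$ is bounded above, and Lemma~\ref{lem:conv} gives $f,y\to\hat y$. For $\varepsilon\equiv1$ we have $\hat y=f^{(h)}$.

Finally, if $\hat\nu_v>0$, then \eqref{finite} shows that $\dot k_v=q_v$ is integrable. For $e\in\E_v^+$, both $G_e$ and its running average $g_e$ tend to $\hat G_e$. Hence $\tau_e\to0$.
\end{proof}

\subsection{Acyclic networks}
Now let $\tau$ be given by \eqref{law2}. As $z-\zeta\to0$, there is $t_0>0$ after which $y_e\le C_e-2\sigma$ for all $e$. Put $X_e=\mu_e^{-1}(C_e-\sigma)$, $b=4\Lambda^2/\sigma$, and
\[
\rho_e=(f_e-n_{\theta_e})_+,\qquad W_e=\nu_{\theta_e}\chi_e+\tfrac12\rho_e^2+b(x_e-X_e)_+,\qquad Y_e=r_e^2+\dot x_e^2 .
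\]
The second term of $W_e$ handles links that still discharge traffic although their tail is hardly chosen. The third handles links close to capacity.

\begin{Lemma}\label{lem:link}
There are $\gamma_*,K_1>0$, depending only on $\mathcal G$, $\mu$ and $\sigma$, such that for all $e$ and almost all $t\ge t_0$,
\[
W_e^\circ\le-2\gamma_*Y_e+K_1\sum_{j\in\E^-_{\theta_e}}Y_j .
\]
\end{Lemma}

\begin{proof}
Drop the indices $e$ and $\theta_e$. Let $\Delta=|n-\nu|$ and $s=\dot x/(n+f)\in[-1,1]$, so that $\chi=s\dot x\le|\dot x|$. We have $\partial\chi/\partial f=-2s-s^2$ and $\partial\chi/\partial n=2Gs-s^2$. Moreover $\dot f=\mu'\dot x$ and $\nu|s|\le|\dot x|+\Delta$. Hence
\[
(\nu\chi)^\circ=-\mu'\nu\chi(2+s)+\nu(2Gs-s^2)\dot n\le-\mu'\nu\chi+3(|\dot x|+\Delta)|\dot n| .
\]
If $\rho>0$, then $\dot x\le n-f=-\rho$. So the derivative of $\rho^2/2$, which is $\rho(\mu'\dot x-\dot n)$, is at most $-\mu'\rho^2+|\dot x||\dot n|$. Adding the two bounds,
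\begin{equation}\label{W0}
\big(\nu\chi+\tfrac12\rho^2\big)^\circ\le-\mu'(\nu\chi+\rho^2)+(4|\dot x|+3\Delta)|\dot n| .
\end{equation}
Next, $n+f\le2\nu+2\Delta+\rho$ gives $\dot x^2=\chi(n+f)\le2\nu\chi+|\dot x|(2\Delta+\rho)$. Therefore
\begin{equation}\label{nondeg}
\dot x^2\le4(\nu\chi+\rho^2)+8\Delta^2 .
\end{equation}

On the set of times where $x\le X$, the last term of $W$ has zero derivative almost everywhere, and $\mu'(x)\ge\mu'(X)>0$. Then \eqref{W0}, \eqref{nondeg} and Young's inequality give
\[
W^\circ\le-\tfrac18\mu'(X)\dot x^2+K(\Delta^2+\dot n^2).
\]
If $x>X$, then $f\ge y+\sigma$ while $u\le y+\Delta$. So $\dot x\le\Delta-\sigma\le\Delta^2/(2\sigma)-\sigma/2$. Using \eqref{W0} and $|\dot x|\le\Lambda$,
\[
W^\circ\le\dot x^2-2\Lambda^2+K(\Delta^2+\dot n^2)\le-\dot x^2+K(\Delta^2+\dot n^2).
\]
Finally, $Y_e\le3\dot x^2+2\Delta^2$ by \eqref{xr}. Also $\Delta\le\sum_j|r_j|$ and $|\dot n|\le M\sum_j|\dot x_j|$, with sums over $\E^-_{\theta_e}$. The claim follows in both cases.
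\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:acyclic}]
Take
\[
\Gamma=\max\Big\{2,\ \frac{K_1|\E|}{\gamma_*},\ \frac{1+L}{\gamma_*},\ \frac{1+L\Lambda}{b}\Big\}.
\]
By \eqref{gains}, $k_v\ge\Gamma$ at every junction. Write $\sum_ek_{\theta_e}W_e=P+R$, where $R\ge0$ depends only on $x$. Lemma~\ref{lem:link} and \eqref{gains} give
\[
P^\circ+\dot R\le-\sum_e\big(2\gamma_*k_{\theta_e}-K_1|\E|k_{\kappa_e}\big)Y_e\le-(1+L)\sum_eY_e .
\]
By \eqref{balance} and \eqref{bounds}, for almost all $t\ge t_0$,
\begin{equation}\label{decay}
\frac{d}{dt}(V+R)\le-\eta S-\|r\|_2^2+\iota .
\end{equation}
Since $R\ge\Gamma b\sum_e(x_e-X_e)$, we also have $V+R\ge\|x\|-K$. Consequently $x$ is bounded, $S$ and $\|r\|^2$ are integrable, and $V+R$ has a finite limit.

As $r$ is Lipschitz, $r\to0$, and then $\dot x\to0$ by \eqref{xr}. Thus eventually $x_e<X_e$, and $\rho_e\le|\dot x_e|\to0$. So $R\to0$ and $V$ has a finite limit. By \eqref{taubound}, $\tau\to0$. Lemma~\ref{lem:conv} now gives $f,y\to\hat y$.
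\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
The two preceding proofs apply to $\varepsilon=1/\lambda$. In this case $\varepsilon_\infty=0$, so $\hat y$ minimizes $\Phi$ on $AZ_h$. It is the only point of $AZ_h$ with $c(\hat y)\cdot(y-\hat y)\ge0$ for all $y\in AZ_h$. A Wardrop equilibrium satisfies this inequality, which proves (i). In (ii) the cap does not bind at $f^*$, so $c(f^*)$ is the gradient of $\sum_ef_eT_e(f_e)$ at $f^*$. The inequality then holds at $f^*$ by optimality.
\end{proof}

\section{ASYMPTOTIC AND TRANSIENT PERFORMANCE}\label{sec:perf}

\subsection{Convergence rate}
The memoryless toll admits a rate guarantee that does not deteriorate as the perturbation vanishes.

\begin{Proposition}\label{prop:rate}
In Theorem~\ref{th:acyclic}, fix the gains and suppose that $c_e(s)-c_0s$ is non-decreasing for some $c_0>0$ and all $e$. Then there is $\vartheta_0>0$, independent of $\eta$, $h$ and the solution, such that
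\[
\|f(t)-f^{(h)}\|=O\big(e^{-\min\{\eta/6,\,\vartheta_0\}t}\big).
\]
The implied constant may depend on $\eta$, $h$ and the solution.
\end{Proposition}

\begin{proof}
Here $\varepsilon\equiv1$ and $\pi$ is bounded. So $\iota$ and the bracket in \eqref{gap} are $O(e^{-\eta t})$. In the notation of Lemma~\ref{lem:link}, $\nu\chi\le\dot x^2+\Delta|\dot x|$. Hence, once $x_e<X_e$ for all $e$, we have $P+R\le K\|r\|^2$. Also $\|\tau\|\le K\|r\|$ and $\mathcal D(\hat y,f)\ge\frac{c_0}2\|\hat y-f\|_2^2$, so
\[
\tau\cdot\hat y=P+\tau\cdot r+\tau\cdot(\hat y-f)\le\mathcal D(\hat y,f)+K\|r\|^2 .
\]
Put $U=V+R-\hat J$. For large $t$, \eqref{gap} becomes $S\ge U-K_2\|r\|_2^2-O(e^{-\eta t})$, where $K_2$ depends only on $\mathcal G$, $c_0$ and the gains.

Let $\vartheta=\min\{\eta/2,1/K_2\}$. Since $S\ge0$, \eqref{decay} gives $\dot U\le-\vartheta U+O(e^{-\eta t})$, whence $U\le O(e^{-\vartheta t})$. By Lemma~\ref{lem:conv}, $U\to0$. Integrating \eqref{decay} over $[t,\infty)$ therefore gives $\int_t^\infty\|r\|_2^2=O(e^{-\vartheta t})$. As $r$ is Lipschitz, this integral is at least a constant times $\|r(t)\|_2^3$. Thus $\|r\|=O(e^{-\vartheta t/3})$.

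Finally, $B=\Phi(y)-\mathcal D(y,f)$, and $\mathcal D(y,f)=O(\|r\|^2)$ because $c$ is Lipschitz on compact subsets of $\mathcal F$. By strong convexity of $\Phi$,
\[
\tfrac{c_0}{2}\|A\zeta-\hat y\|_2^2\le J(\zeta)-\hat J\le U+\mathcal D(y,f)+O(e^{-\eta t})\le O(e^{-2\vartheta t/3}).
\]
The claim follows with $\vartheta_0=1/(3K_2)$.
\end{proof}

\subsection{Comparison with undamped tolls}\label{sec:example}
The following example illustrates the role of the damping. Take two disjoint routes of two links each, with $\mu_e(x)=C_e(1-e^{-x})$. On each route, let $C_e=9/2$ on the first link and $C_e=3/2$ on the second. Marginal cost tolls give $c_e(f_e)=1/(C_e-f_e)$. Let the response be logit with parameter $\beta$, and let $\eta=1$.

The equilibrium has $f_e=1/2$ on all links and is socially optimal. For $\tau=0$, consider perturbations of opposite sign on the two routes. Let $a$ be the perturbation of the first route's preference, and $\phi_1,\phi_2$ those of its link flows. To first order,
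\[
\dot a=-a-\tfrac\beta2\big(\tfrac1{16}\phi_1+\phi_2\big),\qquad\dot\phi_1=4(a-\phi_1),\qquad\dot\phi_2=\phi_1-\phi_2 .
\]
The characteristic polynomial is $s^3+6s^2+(9+\beta/8)s+4+17\beta/8$. By the Routh--Hurwitz criterion, the equilibrium is unstable for $\beta>400/11$. With either damping law, Theorems~\ref{th:general} and~\ref{th:acyclic} and Remark~\ref{rem:cap} show that the flow converges to it along every solution, for all $\beta$ and $\eta$.

\section{CONCLUSIONS}\label{sec:concl}
Under Assumptions~\ref{A1} and~\ref{A2}, a local damping term turns the approximate slow-update guarantee \eqref{old} into exact convergence at every update rate. The term needs no tuning on general networks, and no memory on acyclic ones. A growing scale factor also removes the bias due to the drivers' perturbation.

Three questions remain open here. The first is whether memoryless or nonnegative damping tolls suffice on networks with cycles. The second is whether the Lipschitz condition can be dropped beyond the case of Remark~\ref{rem:cap}. The third concerns the requirement $Z_h\subseteq Z$, which we share with \cite{MC}. The slow-update bound in \cite{CM} is stated for logit drivers under a min-cut condition alone, and our results do not cover responses that can overload a link.

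\end{document}
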